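\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FP}{\operatorname{FP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title[Well-separated codes and threshold-linear networks]{Every Well-Separated Code Is Stored Exactly by a Competitive Threshold-Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\bf Abstract.} The collections of fixed point supports of competitive threshold-linear networks have been classified for three neurons. We give an explicit condition, valid for any number of neurons, under which a prescribed collection occurs. Take any $k$ subsets of $n$ neurons whose Hamming distances from each other and from the empty set are at least $C\sqrt{k}\log(k+1)$, where $C$ is an absolute constant. The sets may be sparse, correlated or nested. We prove that they are exactly the supports of the stable fixed points of a competitive network on the same $n$ neurons. This network has only $k-1$ other fixed points, and all of its trajectories converge. If $k$ is odd, the sets can instead be made the supports of all fixed points, so that parity is the only constraint at this distance. The distance condition is optimal up to the logarithm: for large $k$, both statements fail for nondegenerate networks at distance $\sqrt{k}/6$. The construction uses weights of widely different sizes and does not prescribe the graph of the network.

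\section{Introduction}

A threshold-linear network (TLN) on the neurons $[n]=\{1,\dots,n\}$ is the system
\begin{equation}\label{tln}
\dot x_i=-x_i+\bigg[\sum_{j=1}^n W_{ij}x_j+b_i\bigg]_+,\qquad i=1,\dots,n,
\end{equation}
on the nonnegative orthant, where $[y]_+=\max\{y,0\}$. It is \textit{competitive} if $W_{ii}=0$, $W_{ij}<0$ for $i\ne j$, and $b_i>0$. The \textit{support} of a fixed point is its set of active neurons, and $\FP(W,b)$ is the collection of these supports.

The network is \textit{nondegenerate} if, for each nonempty $\sigma\subset[n]$, the matrix $I-W_\sigma$ and the matrices obtained by replacing one of its columns by $b_\sigma$ are nonsingular. This condition is open and dense. Under it a support carries at most one fixed point, the system is linear near that point, and the point is stable exactly when all eigenvalues of $-I+W_\sigma$ have negative real part \cite{CGM}.\\

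\noindent{\it Which collections of supports occur?}
\par Curto, Langdon and Morrison \cite{CLM} showed that $\FP(W,b)$ is determined by an oriented matroid, and used this to list every collection that occurs for $n=3$. They also observed that the situation is already complicated for $n=4$. The basic restriction for general $n$ is the parity theorem \cite[Theorem 2.6]{CGM}: a nondegenerate competitive TLN satisfies
\begin{equation}\label{parity}
\sum_{\sigma\in\FP(W,b)}\operatorname{sgn}\det(I-W_\sigma)=1.
\end{equation}
Stable fixed points contribute $+1$. Hence the number of fixed points is odd, and $k$ stable fixed points are accompanied by at least $k-1$ others.

Odd size is not sufficient. For example, $\{1\},\{2\},\{3\}$ would contribute $+3$ to \eqref{parity}. We show that every obstruction other than parity disappears once the supports are moderately far apart.\\

\noindent{\it Well-separated codes}

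\begin{definition}
A \textit{code} is a collection $\cC=\{\sigma_1,\dots,\sigma_k\}$ of $k\ge1$ distinct nonempty subsets of $[n]$. Its \textit{distance} $d(\cC)$ is the smallest Hamming distance between two members of $\cC\cup\{\emptyset\}$. A set $T\subset[n]$ is a \textit{test set} if the traces $\sigma_a\cap T$ are nonempty and distinct. The code is \textit{well separated} if it has at least $2400\sqrt k$ disjoint test sets.
\end{definition}

There is an absolute constant $C$ such that every code with
\begin{equation}\label{distance}
d(\cC)\ge C\sqrt k\,\log(k+1)
\end{equation}
is well separated (Lemma \ref{partition}). Note that $n$ does not appear in this condition.

\begin{theorem}\label{stable}
Let $\cC$ be a well-separated code of size $k$ on $[n]$. There is a nonempty open set of nondegenerate competitive TLNs on $[n]$ for which:
\begin{enumerate}[(i)]
\item the supports of the stable fixed points are exactly the members of $\cC$;
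\item there are exactly $k-1$ other fixed points;
\item every trajectory converges to a fixed point, and almost every trajectory converges to a stable one.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{all}
A well-separated code of size $k$ on $[n]$ equals $\FP(W,b)$ for some nondegenerate competitive TLN on $[n]$ if and only if $k$ is odd. In that case there is a nonempty open set of such networks in which exactly $(k+1)/2$ fixed points are stable and every trajectory converges.
\end{theorem}

The square root in \eqref{distance} cannot be improved.

\begin{theorem}\label{sharp}
For every sufficiently large $k$ there are an $n$ and a code $\cC$ of size $k$ on $[n]$, with $d(\cC)\ge\sqrt k/6$, that is neither the collection of all supports nor the collection of stable supports of a nondegenerate competitive TLN on $[n]$.
\end{theorem}

For instance, Theorem \ref{stable} applies to every code of distance $\alpha n$ and size at most $c(\alpha)n^2/\log^2 n$. No neurons are added, and the state of every neuron at every stable fixed point is prescribed. Rescaling $x_i$ by $b_i$ makes the input uniform. On the other hand, the weights range over many scales, and we give no bound on their precision or on the sizes of the basins. The graph of the network is not prescribed, and in Theorem \ref{all} the stable members of $\cC$ cannot be chosen freely.\\

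\noindent{\it Earlier work}
\par The problem of storing a given code without spurious states was posed for TLNs by Curto, Degeratu and Itskov \cite{CDI}. They worked with the permitted sets of \cite{HSS}, for which the input may vary with the pattern. For a fixed input, the stable supports of a symmetric network form an antichain \cite{CM}, while Geneson \cite{Gen} showed that those of a competitive network can be nested. The graphs that determine $\FP(W,b)$ were classified in \cite{robust}. In binary networks the capacity for dense random patterns is linear in $n$ \cite{Gar}, although special families of far larger size can be stored \cite{HT}. We exceed the linear range because only the supports are prescribed, and the firing rates are free.

Several ingredients are borrowed. Extracting bits with tent maps is standard for feedforward networks \cite{Tel,BHLM,VYS}, as is fitting $k$ data points with two layers of $O(\sqrt k)$ units \cite{YSJ}. A piecewise-linear path through all orthants appears in Murty's work on linear complementarity \cite{Mur}. The feedforward constructions rely on hidden units whose states are unconstrained. Here there are none, and the main task is to compute with neurons whose states are dictated by an arbitrary code.\\

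The paper is organized as follows. Section 2 shows that $O(\sqrt k)$ test sets suffice to interpolate $k$ numbers with positive coefficients. In Section 3 we use this to build a feedforward circuit with one real input, whose output vanishes at exactly $k$ points, one for each member of the code. Section 4 closes the circuit into an inhibitory network with eighteen auxiliary units and finds a Lyapunov function. In Section 5 we replace the auxiliary units by neurons of $[n]$ and prove Theorems \ref{stable} and \ref{all}. Section 6 proves Theorem \ref{sharp}.

\section{Test sets and decoders}

In this section we collect the tools for the construction. We encode $\sigma_a$ by the vector $s^a\in\{\pm1\}^n$ that is positive exactly on $\sigma_a$.

\begin{lemma}\label{partition}
For a suitable absolute constant $C$, every code satisfying \eqref{distance} is well separated.
\end{lemma}
\begin{proof}
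Assign the neurons independently and uniformly to $r=\lceil2400\sqrt k\rceil$ parts. A part is a test set if it meets the symmetric difference of every two members of $\cC\cup\{\emptyset\}$. Some part fails with probability at most $rk^2e^{-d(\cC)/r}$, which is less than one.
\end{proof}

\begin{example}
Start from any code and replace each neuron by $\lceil2400\sqrt k\rceil$ copies. The result is well separated, since each copy of the original neuron set is a test set. A chain $\emptyset\subset\sigma_1\subset\dots\subset\sigma_k$ that grows by at least $2400\sqrt k$ neurons at each step is also well separated.
\end{example}

A finite family of vectors \textit{positively spans} $\R^k$ if every vector is a combination of them with strictly positive coefficients. Equivalently, no nonzero linear functional is nonnegative on all of them. This is an open condition. For weights $\gamma_i$ and a set $T$ of neurons we write $\gamma_T(s)=\sum_{i\in T}\gamma_is_i$. The following lemma is the source of the square root in our theorems.

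\begin{lemma}\label{span}
Let $k\le q^2$, let $P_1,\dots,P_q,Q_1,\dots,Q_{8q}$ be disjoint test sets, and let $\chi_i,\chi'_j$ be any functions of $s$ with values $\pm1$. There are weights $\gamma$, linearly independent over $\mathbb Q$, and signs $\epsilon_j$ such that, with
\[
v_i(s)=\chi_i(s)\,e^{\gamma_{P_i}(s)},\qquad v'_j(s)=\epsilon_j\chi'_j(s)\,e^{\gamma_{Q_j}(s)},
\]
the $8q^2$ vectors $\big(v'_j(s^a)v_i(s^a)\big)_{a\in[k]}$ positively span $\R^k$.
\end{lemma}
\begin{proof}
Begin with any rationally independent weights, so that each $\gamma_{P_i}$ and each $\gamma_{Q_j}$ is injective on the code. We will rescale the weights on each test set. Rational independence is restored at the end by a small perturbation.

\smallskip
\noindent\textit{Step 1: classes.} We use the correspondence between optimal assignments and additive offsets (compare \cite{AHA}). Among the maps $a\mapsto i(a)$ from $[k]$ to $[q]$ with fibers of size at most $q$, choose one that maximizes $\sum_a\gamma_{P_{i(a)}}(s^a)$. Call its fibers \textit{classes}. For each $a$ and each $i\neq i(a)$, draw an arc from $i(a)$ to $i$ of length $\gamma_{P_{i(a)}}(s^a)-\gamma_{P_i}(s^a)$.

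Moving indices around a simple cycle preserves the class sizes, so every such cycle has nonnegative length. This length is a sum of terms $\gamma_{P_i}(s^a)-\gamma_{P_i}(s^{a'})$ with $a\ne a'$, one for each vertex $i$ of the cycle. It is therefore nonzero. Shorten all arcs slightly and take shortest path distances from an added source. This gives numbers $c_i$ with
\begin{equation}\label{argmax}
\gamma_{P_{i(a)}}(s^a)+c_{i(a)}>\gamma_{P_i}(s^a)+c_i\qquad\text{for all } i\ne i(a).
\end{equation}

\smallskip
\noindent\textit{Step 2: signs.} Choose the $\epsilon_j$ independently at random and run the following process in each class. At step $j=1,\dots,8q$, take the unfinished index $a$ with the largest $\gamma_{Q_j}(s^a)$, and mark it with the sign of $v'_j(s^a)$. An index is \textit{finished} once it carries both marks. While an unfinished index remains, each step adds a new mark with conditional probability at least $1/2$. At most $2q$ marks are needed, so by Hoeffding's inequality a class fails to finish with probability at most $e^{-q}$. Since $qe^{-q}<1$, we may fix signs for which all classes finish.

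\smallskip
\noindent\textit{Step 3: one class.} Let $2\beta>0$ be a lower bound for the gaps between the values of each $\gamma_{Q_j}$ on the code. Multiply the weights on $Q_j$ by $\lambda_j=\Lambda^{8q+1-j}$, with $\Lambda$ large. This does not change the process. We claim that the functions $v'_j$ now positively span the functions on each class.

Otherwise there is a vector $y$ on that class with $\max|y_a|=1$ and $\sum_ay_av'_j(s^a)\ge0$ for all $j$. We show by induction on $j$ that an index $a$ finished at step $j$ has $|y_a|\le e^{-\beta\lambda_j}$. Suppose $a$ received the mark $\pm$ at a step $l\le j$, and divide the $l$-th inequality by $|v'_l(s^a)|$. The other indices that were unfinished at that step contribute at most $qe^{-2\beta\lambda_l}$. Those finished earlier, if any, contribute at most $qe^{-\beta\lambda_{l-1}+O(\lambda_l)}$ by induction. Hence $\mp y_a\le e^{-\beta\lambda_l}\le e^{-\beta\lambda_j}$. Both marks occur, which completes the induction. Every index finishes, contradicting $\max|y_a|=1$.

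\smallskip
\noindent\textit{Step 4: all classes.} Multiply the weights on all the $P_i$ by $\lambda$. Multiply the vector indexed by $(j,i)$ by $e^{\lambda c_i}$, and divide the $a$-th coordinate of every vector by $e^{\lambda c_{i(a)}}v_{i(a)}(s^a)$. The last two operations do not affect positive spanning. By \eqref{argmax}, as $\lambda\to\infty$ the vector indexed by $(j,i)$ tends to $v'_j$ on class $i$ and to zero elsewhere. The limits positively span $\R^k$ by Step 3, and hence so do the vectors for large $\lambda$.
\end{proof}

\begin{definition}
A \textit{decoder} of length $\ell$, with slopes $\alpha_j,\beta_j\ge2$ and input $\theta$, is the recursion
\[
\zeta_1=\theta,\qquad \zeta_{j+1}=1-\alpha_j[\zeta_j]_+-\beta_j[-\zeta_j]_+,\qquad j=1,\dots,\ell.
\]
Unless we say otherwise, all slopes equal $2$.
\end{definition}

Since $[-\zeta_j]_+=[\zeta_j]_+-\zeta_j$, the vector $\zeta=(\zeta_1,\dots,\zeta_\ell)$ satisfies
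\begin{equation}\label{decoder}
\zeta=-L[\zeta]_++\theta p+p',
\end{equation}
where $L$ is strictly lower triangular and $L,p,p'$ have nonnegative entries. Given $s\in\{\pm1\}^\ell$, set $\zeta_{\ell+1}=0$ and solve backwards, taking the preimage of sign $s_j$ at each step. Then $0<|\zeta_j|<1$ for all $j\le\ell$. We write $\theta(s)$ for the resulting input, so that every input near $\theta(s)$ produces the signs $s$.

The next lemma will let a group of neurons share a given total activity while showing a prescribed support.

\begin{lemma}\label{display}
For each nonempty set $\Gamma$ of neurons there are a matrix $A$ and vectors $\pi,\pi'$, indexed by $\Gamma$ and with nonnegative entries, such that $y\cdot Ay\ge|y|^2/2$ for all $y$ and the following holds. For each nonempty $\rho\subset\Gamma$ there is a nonempty open set $\Omega_\rho\subset\R^2$ such that, if $(r,r')\in\Omega_\rho$, then for some $\lambda\in\R$ and some probability vector $y$ with support $\rho$, the vector
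\[
Ay-r\pi-r'\pi'-\lambda\mathbf 1
\]
is zero on $\rho$ and positive on $\Gamma\setminus\rho$.
\end{lemma}
\begin{proof}
Take a decoder on $\Gamma$ and let $\Delta=\operatorname{diag}(\vartheta^j)$, with $\vartheta>0$ so small that $\|\Delta L\Delta^{-1}\|\le1/2$. Put $A=I+\Delta L\Delta^{-1}$, $\pi=\Delta p$ and $\pi'=\Delta p'$. Let $s$ be the sign vector of $\rho$, and let $\zeta$ solve \eqref{decoder} with $\theta=\theta(s)$. Choose $h>0$ so that $y=h\Delta[\zeta]_+$ has sum one. Then $Ay-h\theta\pi-h\pi'=h\Delta[-\zeta]_+$, so $(r,r')=(h\theta,h)$ works with $\lambda=0$. The linear equations for $y$ and $\lambda$ are nonsingular because $A$ is positive definite, so the strict inequalities persist for nearby $(r,r')$.
\end{proof}

\section{The feedforward circuit of a code}

In this section we build a circuit whose input is a real parameter $t$, unrelated to time. Until the end of the proof of Theorem \ref{main} we assume that
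\begin{equation}\label{standing}
k\text{ and }q\text{ are odd},\quad k\le q^2,\quad \cC\text{ has }400q\text{ disjoint test sets.}
\end{equation}
We allocate $381q+19\le400q$ of the test sets as follows.
\begin{itemize}
\item The \textit{base} $B$ consists of one test set $T_0$ and $41$ batches of $9q$ test sets.
\item The sets $U$ and $V$ consist of $q$ and $8q$ test sets, respectively.
\item Eighteen test sets $\Gamma_1,\dots,\Gamma_{18}$ are reserved for Section 5.
\item The set $S$ consists of $3q$ test sets and all remaining neurons.
\end{itemize}

Fix an order on $T_0$, and call its first neuron $1$. In the \textit{Gray order} on sign vectors, $s$ precedes $s'$ if $\prod_{i\le j}(-s_i)=1$ at the first position $j$ where they differ. This is a lexicographic order on the partial products, and consecutive sign vectors differ in one position. We number the members of $\cC$ in the Gray order of their restrictions to $T_0$.

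The circuit is a sequence of \textit{units}, divided into consecutive \textit{stages}. A unit is either a neuron of $[n]$ or \textit{auxiliary}. A \textit{signal} is an affine function of $t$ and of the activities of the units built so far. Each unit receives a signal as its input, and its activity is the positive part of that input. Signals are thus continuous piecewise-linear functions of $t$.

The first stage recognizes the code and looks up forty numbers for each member.

\begin{lemma}\label{base}
Let $y_l^a\in\R$ for $1\le l\le40$ and $a\in[k]$, and let $0<\delta<1/2$. There is a stage on $B$ with nonpositive internal weights, together with signals $u,g_0,\dots,g_{40}$ and disjoint closed intervals $J'_1<\dots<J'_k$, such that:
\begin{enumerate}[(i)]
\item on $J'_a$ the inputs of $B$ have the strict signs $s^a$, and $u$ is an affine bijection onto $[-2,2]$ whose slope has the sign $\prod_{j\in B}(-s^a_j)$;
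\item on $J'_a$ the numbers $|t-s_1^a/2|$, $|g_0|$ and $|g_l-y_l^a|$ are less than $\delta$;
\item outside these intervals, $|u|>2$ or $|g_0|>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Step 1: magnitudes.} We order $B$, with $T_0$ first, and assign to each $j\in B$ a \textit{magnitude} $\mu_j$, an affine function of the earlier variables $z_i$ and $[z_i]_+$. For every $s\in\{\pm1\}^B$, the recursion $z_j=s_j\mu_j$ will produce positive magnitudes. We denote its solution by $z^s$, and regard functions of $z^s$ as functions of $s$.

In a \textit{relay} through a test set $T$, the first magnitude is a given positive input. Neuron $j$ passes on the quantity
\[
e^{\gamma_j}[z_j]_++e^{-\gamma_j}[-z_j]_+=e^{\gamma_js_j}\mu_j,
\]
which is the next magnitude or, at the end of $T$, the output. So a relay multiplies its input by $e^{\gamma_T(s)}$.

Give the relay through $T_0$ the input $1/2$, and call its output $\varphi(s)$. Apply Lemma \ref{span}, with $\chi=\chi'=1$, to each batch $l=0,\dots,40$. In batch $l$, give each relay $P_i$ the input $\varphi$. Give the relay $Q_j$ the input $\sum_iE^l_{ji}\varphi v_i$, where the matrix $E^l$ has positive entries. Adding the outputs of the $Q_j$ with the signs $\epsilon_j$ gives
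\[
f_l(s)=\varphi(s)\,\langle E^l,\Phi_l(s)\rangle,\qquad \Phi_l(s)=\big(v'_j(s)v_i(s)\big)_{j,i}.
\]
Whatever the weights on $T_0$ and the numbers $y_l^a$, Lemma \ref{span} provides positive matrices with
\begin{equation}\label{interp}
f_l(s^a)=y_l^a\quad(l\ge1),\qquad f_0(s^a)=1-\sum_{l\ge1}y_l^a.
\end{equation}
These solutions $E=(E^l)$ form a relatively open subset of an affine space.

\smallskip
\noindent\textit{Step 2: recognition.} Let $f=\sum_{l\ge0}f_l$, so that $f(s^a)=1$. We arrange that $f(s)\ne1$ for every other $s\in\{\pm1\}^B$. If for some $l$ the matrix $\Phi_l(s)$ is outside the span of the $\Phi_l(s^a)$, then $f(s)$ is a nonconstant affine function on the solutions of \eqref{interp}. Otherwise write $\Phi_l(s)=\sum_a\lambda^l_a\Phi_l(s^a)$ for each $l$. Then
\[
f(s)=\sum_a e^{\gamma_{T_0}(s)-\gamma_{T_0}(s^a)}\Big(\lambda_a^0+\sum_{l\ge1}(\lambda^l_a-\lambda^0_a)y_l^a\Big).
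\]
This does not depend on $E$, and it is analytic in the $y_l^a$ and in the weights on $T_0$.

Suppose it were identically one. The $k$ exponentials have distinct frequencies, because $T_0$ is a test set. Hence $s$ agrees with some $s^a$ on $T_0$, and each $\lambda^l$ is the $a$-th unit vector. Thus $\Phi_l(s)=\Phi_l(s^a)$ for all $l$. Rational independence of the weights now gives $s=s^a$ on all of $B$, a contradiction.

We may therefore choose the weights on $T_0$ generically, move the $y_l^a$ generically by less than $\delta/2$, and then choose a generic solution $E$. Put $g_l=f_l$ for $l\ge1$. Let $g_0$ be a multiple of $f-1$ with $|g_0(s)|\ge2$ whenever $s$ is not the restriction of any $s^a$.

\smallskip
\noindent\textit{Step 3: a path through all orthants.} Define the inputs of the neurons of $B$, and the signal $u$, by
\begin{equation}\label{chain}
z_1=t,\qquad z_{j+1}=\frac{\mu_j-|z_j|}{\varepsilon},\qquad u=z_{|B|+1}.
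\end{equation}
These are signals because $|z_j|=2[z_j]_+-z_j$. By induction, the weight from $i$ to $j>i$ is $-2\varepsilon^{i-j}(1+O(\varepsilon))$, which is negative for small $\varepsilon$.

Fix $s$ and a value $u\in[-2,2]$. In the closed orthant of $s$, the relations $|z_j|=\mu_j-\varepsilon z_{j+1}$ form a linear system for $z_1,\dots,z_{|B|}$. At $\varepsilon=0$ this system is triangular with solution $z^s$. For small $\varepsilon$ it therefore has a unique solution $z^s+O(\varepsilon)$, which is affine in $u$ and has the strict signs $s$. It follows that $\{t:|u(t)|\le2\}$ is a disjoint union of closed intervals, one for each $s$, on which $u$ is an affine bijection onto $[-2,2]$ and $z=z^s+O(\varepsilon)$. Let $J'_a$ be the interval of $s^a$. This gives (ii) and (iii).

Finally, the set of $t$ where $z_1,\dots,z_{j-1}$ have given weak signs $s_i$ is an interval. By induction, $z_j$ is affine there with slope $(1+O(\varepsilon))\prod_{i<j}(-s_i/\varepsilon)$. This gives the slope of $u$, and it shows that the intervals occur in Gray order.
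\end{proof}

The signal $u$ crosses zero in $J'_a$ in a direction dictated by the code. We need the directions to alternate.

\begin{lemma}\label{orient}
There are numbers $y_1^a,y_2^a,y_3^a$ and $c_a\ne0$, independent of $\delta$ and of the other $y_l^a$, with the following property. For small $\delta$, the stage of Lemma \ref{base} can be followed by a stage on $U$ and a stage on $V$, with nonpositive internal weights, producing a signal $m$. On $J'_a$ the inputs of $U\cup V$ have the strict signs $s^a$, the signal $m$ is affine, $m=c_au+O(\delta)$, and $dm/dt$ has the sign $(-1)^a$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{span} to the test sets $P_i$ of $U$ and $Q_j$ of $V$, taking each $\chi$ and $\chi'$ to be the product of the $-s_l$ over the test set in question. Put one decoder on $U$, running through $P_1,\dots,P_q$ in turn, and one on $V$ in the same way. Use the slopes $\alpha_l=Ke^{\gamma_l}$ and $\beta_l=Ke^{-\gamma_l}$, with $K$ large enough that they are at least $2$.

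While the signs are $s$, neuron $l$ multiplies a perturbation by $-s_lKe^{\gamma_ls_l}$. Up to constant factors, the segments $P_i$ and $Q_j$ therefore multiply it by $v_i(s)$ and $v'_j(s)$. We absorb these factors into $v_i$ and $v'_j$, and choose a real matrix $E$ with
\begin{equation}\label{gain}
\sum_{i,j}v'_j(s^a)E_{ji}v_i(s^a)=(-1)^a\prod_{l\in B}(-s^a_l)\qquad\text{for all }a.
\end{equation}

Feed the two decoders with $g_1$ and $g_2$, where $y_1^a=\theta(s^a|_U)$ and $y_2^a=\theta(s^a|_V)$. Suppose for the moment that $g_l=y_l^a$ exactly, and let $|u|\le2$. Add $\kappa_iu$ to the input of the first neuron of $P_i$, where $\kappa_i=\kappa^{q+1-i}$. Let $o_i$ be the value produced at the end of $P_i$, before the next addition. For small $\kappa$ the signs are unchanged, and $o_i/\kappa_i$ is affine in $u$ with slope $v_i(s^a)+O(\kappa)$.

Next add $\kappa'_j\sum_iE_{ji}o_i/\kappa_i$ to the input of the first neuron of $Q_j$, where $\kappa'_j=(\kappa')^{8q+1-j}$. Take $\kappa'\le\kappa$ small enough to preserve the signs, and let $o'_j$ be the value produced at the end of $Q_j$. Then
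\[
\sum_jo'_j/\kappa'_j=y_3^a+c_au,
\]
where this equation defines $y_3^a$ and $c_a$, and $c_a$ is within $O(\kappa)$ of \eqref{gain}. Put $m=\sum_jo'_j/\kappa'_j-g_3$.

All of these choices precede that of $\delta$. With the actual signals $g_l$, the signs persist and $m$ changes by $O(\delta)$ on $J'_a$. Since $m$ is affine in $u\in[-2,2]$, its slope in $u$ also changes by $O(\delta)$. The internal weights are nonpositive by \eqref{decoder}.
\end{proof}

It remains to remove the other zeros of $m$. We use the neurons of $S$ as hidden units away from the desired zeros, and silence them near those zeros.

\begin{lemma}\label{circuit}
For small $\delta$, the circuit extends by four stages without internal weights. The first two contain six auxiliary units in total, and the last two partition $S$. There are a signal $F$ and closed intervals $J_a\subset J'_a$ with interior points $t_a$ such that:
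\begin{enumerate}[(i)]
\item the zeros of $F$ in $[-2n,2n]$ are $t_1<\dots<t_k$, and on $J_a$ the signal $F$ is affine with slope of sign $(-1)^a$;
\item on $J_a$ the auxiliary units have positive inputs, and the inputs of $S$ vanish identically;
\item at $t_a$, five auxiliary units have activity $1+O(\delta)$, and the sixth has activity $2n+1+s_1^a/2+O(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on $[-2n,2n]$. Let $J_a$ be the part of $J'_a$ where $|u|\le1/2$, and let $t_a$ be the zero of $m$ in $J'_a$. Thus $u(t_a)=O(\delta)$.

Stage 4 consists of four auxiliary units with inputs $1\pm u$ and $1\pm g_0$. The sum of their activities, minus $4$, is
\[
N=[|u|-1]_++[|g_0|-1]_+.
\]
It vanishes on each $J_a$ and is positive outside the interiors of the $J'_a$. Put $\hat t=t+2n+1\ge1$. Stage 5 consists of two auxiliary units with inputs $1-\Lambda N$ and $\hat t-\Lambda N$. They provide the signals
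\[
D=\min(1,\Lambda N),\qquad D'=\min(\hat t,\Lambda N),\qquad\Theta=\Lambda N-D'\ge0.
\]
All three vanish on each $J_a$, and $(D,D')=(1,\hat t)$ wherever $\Theta>0$. Take $\Lambda$ so large that $\Theta>0$ outside the interiors of the $J'_a$.

Cut $[-2n,2n]$ into at most $q$ pieces, each containing $q$ consecutive points $t_a$ in its interior, except that the last may contain fewer. For $j=1,\dots,q$ there is a continuous function $\psi_j$, affine on each piece and positive at $-2n$, whose zeros are exactly the $t_a$ with $a\equiv j\pmod q$. Indeed, we may define it from left to right, since each piece contains at most one such point. Its zeros lie in the interiors of the $J_a$, so after scaling we have $|\psi_j|\ge\Theta$ everywhere.

Stage 7 will use $2q$ neurons of $S$, and stage 6 consists of the others. For each cut point $c$, one neuron of stage 6 has the input $D'-(c+2n+1)D$. The rest have input zero. A linear combination $\Psi_j$ of $D$, $D'$ and these activities equals $\psi_j$ wherever $\Theta>0$, and it vanishes on every $J_a$. Give the neurons of stage 7 the inputs $\Psi_j\pm\Theta$, and set
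\[
G=\sum_{j=1}^q(-1)^{j-1}\big([\Psi_j+\Theta]_+-[\Psi_j-\Theta]_+-\Theta\big)=\Theta\sum_{j=1}^q(-1)^{j-1}\operatorname{sgn}\psi_j.
\]

Let $t$ be different from all the $t_a$, and suppose that exactly $rq+i$ of them lie to its left, with $0\le i<q$. Then $\psi_j(t)$ has the sign $(-1)^{r+1}$ for $j\le i$ and $(-1)^r$ for $j>i$. As $q$ is odd, $G=(-1)^{rq+i}\Theta$. So $G$ never has the sign opposite to $m$ on $J'_a$, and $|G|$ is bounded below outside the interiors of these intervals. The signal $F=m+\Lambda'G$, with $\Lambda'$ large, satisfies (i). Parts (ii) and (iii) hold by construction.
\end{proof}

\section{Inhibitory feedback and a Lyapunov function}

In this section we turn the circuit into a recurrent network, which we call the \textit{coarse network}. We write $X_i$ for the activity of unit $i$, $Z_i(X)$ for its input, and $\omega_i=X_i-Z_i$. The fixed points are the zeros of the residual
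\[
R_i(X)=X_i-[Z_i]_+=\min(X_i,\omega_i).
\]

\begin{lemma}\label{coarse}
There are positive numbers $\nu_i^a$, for $1\le i\le18$ and $a\in[k]$, with the following property. For any $y_l^a$ with $5\le l\le40$ and any small $\delta>0$, there is a network on $B\cup U\cup V\cup S$ and eighteen auxiliary units, with zero self-weights, nonpositive weights and positive biases, such that:
\begin{enumerate}[(i)]
\item it has exactly $k$ fixed points $X^1,\dots,X^k$;
\item at $X^a$ the auxiliary units have positive inputs and the neurons have inputs of the strict signs $s^a$, and near $X^a$ the map $R$ is affine and invertible;
\item $|g_l(X^a)-y_l^a|<\delta$ for $l\ge5$, and each auxiliary unit $i$ has a constant $K_i>0$ with $X_i^a/K_i=\nu_i^a+O(\delta)$ for all $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the circuit of Lemma \ref{circuit}. Number $S$ so that stage 7 comes before stage 6, and put $y_4^a=\theta(s^a|_S)$. Append an eighth stage of two auxiliary \textit{readouts} $O_\pm$ with inputs $K_0\mp F$, where $K_0>\max_{[-2n,2n]}|F|$. Introduce two auxiliary \textit{carriers} with activities $X_\pm$, and substitute $t=X_+-X_-$. All units other than the carriers form the \textit{core}. For carrier activities in the square $[0,2n]^2$, the solution of the core equations $X_i=[Z_i]_+$ is called the \textit{response}.

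\smallskip
\noindent\textit{Step 1: inhibition.} Before each of the eight stages in turn, insert an auxiliary \textit{interneuron} $i$. Its input is $K_i$ minus the total activity of the carriers and of all earlier units. For $K_i$ large, its response is $K_i(1+O(\delta))>0$ throughout the square, so $\omega_i=0$ there. Subtract a large multiple of $\omega_i$ from every input of the following stage. This does not change the response. It makes all weights entering that stage from the carriers and earlier units negative, and its biases positive. There are now $6+2+2+8=18$ auxiliary units.

\smallskip
\noindent\textit{Step 2: the signs on $S$.} Take a decoder on $S$, put $\Delta=\operatorname{diag}(\vartheta^j)$, and add to the inputs of $S$ the vector
\[
-\Delta L\Delta^{-1}X_S+\Delta(g_4p+p').
\]
Its coefficients are $O(\vartheta)$, and those on $X_S$ are nonpositive with zero diagonal. Since $g_4$ involves only the carriers and $B$, the weights remain nonpositive and the biases positive for small $\vartheta$.

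The weight matrix of the core was strictly triangular. For small $\vartheta$ it therefore has norm at most $1/2$ in a suitable weighted maximum norm. So the response is still unique, and it moves by $O(\vartheta)$. The interneurons and readouts stay active. After eliminating the interneurons we again have a contraction, which involves the carriers only through $t$. Hence $F$, evaluated on the response, is still a function of $t$.

Let $t\in J_a$. By Lemma \ref{circuit}(ii), the old inputs of $S$ reduce there to the weights from stage 6 to stage 7. By our numbering these form a strictly upper triangular matrix. Thus $\zeta=\Delta^{-1}Z_S$ satisfies
\[
\zeta=(-L+O(\vartheta))[\zeta]_++g_4p+p'.
\]
Compare this with \eqref{decoder}. For small $\delta$ and $\vartheta$ it has a bounded solution, affine in $t\in J_a$, with the strict signs $s^a$. By uniqueness, this solution gives the response. Consequently $F$ is still affine on each $J_a$, and it has moved uniformly by $O(\vartheta)$. Parts (i) and (iii) of Lemma \ref{circuit} remain true, with slightly moved zeros $t_a$.

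\smallskip
\noindent\textit{Step 3: feedback.} Give the carriers the inputs
\[
Z_\pm=1-X_\mp-\eta_0(O_\pm-K_0),\qquad 0<\eta_0K_0\le1/2.
\]
With $Y=X_++X_-$, on the response we have
\begin{equation}\label{carrier}
\omega_\pm=Y-1\mp\eta_0F(t).
\end{equation}
At a fixed point $X_\pm\le3/2$, so \eqref{carrier} applies. If both carriers vanished, then $\omega_++\omega_-=-2$, which is impossible. If $X_+>0=X_-$, then $\omega_+=0\le\omega_-$ gives $F(t)\ge0$ and $t=Y\ge1$. But $t_k<1$, and $F<0$ to the right of $t_k$ because $k$ is odd. The case $X_->0=X_+$ is excluded in the same way, since $F>0$ to the left of $t_1>-1$.

So the fixed points are given by $Y=1$ and $t=t_a$. No input vanishes at these points, and hence $R$ is affine near them. It is invertible because its zeros are isolated. For (iii), the carriers have $K_i=1$ and $\nu_i^a=1/2\pm s_1^a/4$. The readouts, with constant $K_0$, and the interneurons have $\nu_i^a=1$. The other six units are covered by Lemma \ref{circuit}(iii).
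\end{proof}

We next allow each unit $i$ to consist of between one and $n$ neurons, with $X_i$ the sum of their activities $x_j$. Consider the perturbed dynamics
\begin{equation}\label{perturbed}
\dot x_j=-\min\big(x_j,\ \omega_i(X)+o_i+c_j+e_j\big)\qquad\text{for $j$ in unit $i$.}
\end{equation}
Here $o$ is a small constant shift of the biases and $e$ is a time-dependent error. The constants $c_j$ are nonnegative, and at least one of them vanishes in each unit. Write $R^o=\min(X,\omega+o)$. The proof of the next lemma applies the quadratic energy of symmetric networks \cite{HSS} to each unit separately.

\begin{lemma}\label{lyapunov}
If $\vartheta$ and then $\eta_0$ are chosen small enough in Lemma \ref{coarse}, there is a constant $C$ with the following property. For all small $o$ and all $c$ as above, there is a $C^1$ function $\cL(x)$ such that
\begin{equation}\label{dissipation}
|R^o(X)|\le C(|\dot x|+|e|),\qquad\dot\cL\le-|\dot x|^2+C|e|^2
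\end{equation}
along \eqref{perturbed}, as long as $x\ge0$ and $X_\pm\le2n$. If $c=0$, then $\cL$ depends only on $X$. If $a$ is odd, $x\ge0$, $c\cdot x=0$ and $X$ is the zero of $R^o$ near $X^a$, then $x$ is a local minimum of $\cL$ on the orthant.
\end{lemma}
\begin{proof}
Absorb $o$ into the biases. The interneurons and readouts remain active on the response, so \eqref{carrier} persists with $1$ replaced by a nearby constant $Y_0$ and $F$ by a nearby function of $t$. Near $t_a$ this function has the same slope as before.

Let $x^i$ be the vector of activities in unit $i$. If $\omega_i<0$, then $\min(x_j,\omega_i+c_j)=R_i$ for a neuron with $c_j=0$. If $\omega_i\ge0$, then $\sum_j\min(x_j,\omega_i+c_j)\ge R_i\ge0$. In both cases
\begin{equation}\label{residual}
|R_i|\le\sqrt n\,(|\dot x^i|+|e|),
\end{equation}
which proves the first inequality. Since $w\min(x,w)\ge\min(x,w)^2$ for $x\ge0$, we also have
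\begin{equation}\label{descent}
\sum_{j\text{ in unit }i}(\omega_i+c_j)\dot x_j\le-|\dot x^i|^2+|e||\dot x^i|.
\end{equation}

For a core unit put
\[
\cL_i=\tfrac12X_i^2-Z_iX_i+\tfrac12[Z_i]_+^2+\sum_{j\text{ in unit }i}c_jx_j.
\]
This is nonnegative, and it vanishes when $R_i=0$ and $c\cdot x=0$. Its derivative is the left side of \eqref{descent} minus $R_i\dot Z_i$. Hence
\[
\dot\cL_i\le-\tfrac12|\dot x^i|^2+C(\dot Z_i^2+|e|^2).
\]
Up to coefficients of size $O(\vartheta)$, the input $Z_i$ depends only on the carriers and on earlier units. Choose positive coefficients from the last unit to the first, each large enough to absorb the terms coming from later units. For small $\vartheta$, the resulting combination of the $\cL_i$ satisfies
\[
\dot\cL_{\rm core}\le-|\dot x_{\rm core}|^2+C(|\dot x_{\rm car}|^2+|e|^2),
\]
where $x_{\rm car}$ collects the neurons of the carriers.

For the carriers put
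\[
\cL_{\rm car}=\tfrac12(Y-Y_0)^2-\eta_0\int_0^tF+\sum_{j\text{ in a carrier}}c_jx_j.
\]
By \eqref{carrier}, its derivative in the activity of a neuron $j$ of the carrier $\pm$ is $\omega_\pm+c_j-\eta_0(O_\pm-O_\pm^*)$, where $O^*_\pm$ is the response of the readout. The core equations are a contraction, so $|O_\pm-O^*_\pm|\le C|R_{\rm core}|$. From \eqref{residual} and \eqref{descent} we get
\[
\dot\cL_{\rm car}\le-|\dot x_{\rm car}|^2+|e||\dot x_{\rm car}|+C\eta_0(|\dot x_{\rm core}|+|e|)|\dot x_{\rm car}|.
\]
The constants so far do not depend on $\eta_0$, $o$ or $c$. For small $\eta_0$, the function $\cL=2\cL_{\rm core}+2\cL_{\rm car}/\eta_0$ therefore satisfies \eqref{dissipation}, with a new constant $C$. The last assertion holds because $F$ decreases through zero near $t_a$ when $a$ is odd.
\end{proof}

\section{Fixed point supports and global convergence}

In this section we replace the auxiliary units by the reserved test sets, which gives a network on exactly the neurons $[n]$. We write \eqref{tln} as
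\[
\dot x=-\min(x,w(x)),\qquad w(x)=(I-W)x-b.
\]
The zero sets of the $x_j$ and the $w_j$ are the hyperplanes of the arrangement studied in \cite{CLM}.

\begin{theorem}\label{main}
Assume \eqref{standing}, and number $\cC$ in the Gray order on $T_0$. There is a nonempty open set of nondegenerate competitive TLNs on $[n]$ with $\FP(W,b)=\cC$, in which $\sigma_a$ is stable exactly when $a$ is odd. Every trajectory of such a network converges, and almost every trajectory converges to a stable fixed point.
\end{theorem}
\begin{proof}
\textit{Step 1: the network.} Apply Lemma \ref{display} to each $\Gamma_i$, obtaining $A_i$, $\pi_i$ and $\pi'_i$. Choose the remaining numbers $y_l^a$ so that
\[
(y^a_{2i+3},y^a_{2i+4})/\nu_i^a\in\Omega_{\sigma_a\cap\Gamma_i},\qquad i=1,\dots,18.
\]
Take the coarse network for these numbers and a small $\delta$. By Lemma \ref{coarse}(iii), the affine functions $r_i=K_ig_{2i+3}$ and $r'_i=K_ig_{2i+4}$ satisfy
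\begin{equation}\label{inomega}
\big(r_i(X^a),r'_i(X^a)\big)/X_i^a\in\Omega_{\sigma_a\cap\Gamma_i}.
\end{equation}
Subtract from each of them a large multiple of $\omega_{i_0}$, where $i_0$ is the last interneuron. This preserves \eqref{inomega} and makes their linear coefficients nonpositive. The coarse network is now fixed, and the constants below do not depend on the new small parameter $\eta$.

Let the $i$-th auxiliary unit consist of the neurons $\Gamma_i$, and let every other unit consist of its own neuron. For the latter put $w_j=\omega_j(X)$. For $j\in\Gamma_i$ put
\[
w_j=\omega_i(X)+\eta d_j,\qquad d_j=\big(A_ix^i-r_i(X)\pi_i-r'_i(X)\pi'_i\big)_j-\kappa_j\omega_i(X),
\]
with $\kappa_j$ chosen so that $d_j$ does not depend on $x_j$. For small $\eta$, each $w_j$ has coefficient one on $x_j$, nonnegative coefficients elsewhere, and a negative constant term. This defines a TLN with zero diagonal, nonpositive weights and positive inputs. The nondegenerate competitive networks within distance $\eta^2$ of it form a nonempty open set. Let $(W,b)$ be any of them.

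\smallskip
\noindent\textit{Step 2: the fixed points.} Fix $a$. In each unit that is active at $X^a$, choose a neuron $j_0\in\sigma_a$. This is possible because the $\Gamma_i$ are test sets. The equations for a fixed point supported on $\sigma_a$ can be written as $w_{j_0}=0$, together with $(w_j-w_{j_0})/\eta=0$ for the other $j\in\sigma_a$ in the same unit. As $\eta\to0$ they tend to the system
\[
\omega_i(X)=0,\qquad d_j=d_{j_0}.
\]
This system is nonsingular. Its first equations force $X=X^a$ by Lemma \ref{coarse}(ii), and the others then determine each $x^i$ because $A_i$ is positive definite.

By \eqref{inomega} and Lemma \ref{display}, its solution is positive on $\sigma_a$ and satisfies $d_j>d_{j_0}$ for $j\in\Gamma_i\setminus\sigma_a$. The other neurons outside $\sigma_a$ have $\omega_j(X^a)>0$. These strict inequalities persist. So for small $\eta$ the network has a fixed point $x^a$ with support $\sigma_a$, whose vector of unit sums $\bar X^a$ tends to $X^a$.

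\smallskip
\noindent\textit{Step 3: localization.} Choose disjoint closed balls $N_a$ about the $X^a$ on which no input $Z_i$ vanishes and $X_\pm<2n$. Since $\dot x_j\le b_j-x_j$, every trajectory eventually stays in a fixed compact box on which $X_\pm\le2n$. There it satisfies \eqref{perturbed} with $o=0$, $c=0$ and $e=O(\eta)$. By Lemma \ref{lyapunov}, a function $\cL(X)$ that does not depend on $\eta$ satisfies
\[
\dot\cL\le-|R(X)|^2/C+C\eta^2.
\]

The speed is bounded, and $|R|$ is bounded below away from the $X^a$. Hence there is a $\beta>0$ such that, for all small $\eta$, each crossing from half the radius of $N_a$ to its boundary lowers $\cL$ by at least $\beta$. Choose concentric balls $N'_a$, of at most half the radius, on which $\cL$ varies by less than $\beta/2$. For small $\eta$, the function $\cL$ decreases at a definite rate outside $\bigcup N'_a$. So $X$ visits this union at arbitrarily late times.

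An excursion from $N'_a$ that leaves $N_a$ must end in a ball $N'_{a'}$ with $\cL(X^{a'})<\cL(X^a)$. This can happen at most $k-1$ times. Thus $X$ eventually remains in a single ball $N_a$.

\smallskip
\noindent\textit{Step 4: convergence.} Suppose $X\in N_a$. Put $\xi=x-x^a$, $\Xi=X-\bar X^a$ and $M=I-W$. For $j$ in unit $i$ we have
\[
w_j(x)=w_j(x^a)+\omega_i(X)-\omega_i(\bar X^a)+e_j,\qquad |e|\le C\eta|\xi|.
\]
This has the form \eqref{perturbed}. For a unit that is active at $X^a$, take $o_i=-\omega_i(\bar X^a)$ and $c_j=w_j(x^a)$. For an inactive unit, which is a single neuron $j$, take $o_j=w_j(x^a)-\omega_j(\bar X^a)$ and $c_j=0$. Then $c\cdot x^a=0$, and $o\to0$ as $\eta\to0$. On $N_a$ the map $R^o$ has the same invertible linear part as $R$, and it vanishes at $\bar X^a$. By \eqref{dissipation},
\begin{equation}\label{coarsebound}
|\Xi|\le C(|\dot x|+\eta|\xi|).
\end{equation}
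The definition of $w$, the bound $\xi^i\cdot A_i\xi^i\ge|\xi^i|^2/2$, and the inequality $|\xi|^2\le|\Xi|^2+\sum_{i=1}^{18}|\xi^i|^2$ give
\begin{equation}\label{monotone}
\xi\cdot M\xi\ge\tfrac\eta4|\xi|^2-C|\Xi|^2,\qquad|M\xi|\le C(|\Xi|+\eta|\xi|).
\end{equation}

The vectors $x+\dot x$ and $w(x)+\dot x$ are nonnegative and orthogonal, and so are $x^a$ and $w(x^a)$. Therefore $(\xi+\dot x)\cdot(M\xi+\dot x)\le0$. With \eqref{coarsebound} and \eqref{monotone} this yields
\[
\xi\cdot\dot x\le-\xi\cdot M\xi-\dot x\cdot M\xi\le-\tfrac\eta4|\xi|^2+C_1\big(|\dot x|^2+\eta^2|\xi|^2\big).
\]
Let $\cL$ now be the function of Lemma \ref{lyapunov} for this $o$ and $c$, and put $\mathcal E=\frac12|\xi|^2+C_1\cL$. For small $\eta$,
\[
\dot{\mathcal E}\le-\tfrac\eta4|\xi|^2+C\eta^2|\xi|^2\le-\tfrac\eta8|\xi|^2.
\]
Along a trajectory with $X$ remaining in $N_a$, the function $|\xi|^2$ is thus integrable and has bounded derivative. So it tends to zero. By Step 3, every trajectory converges to one of the $x^a$. In particular there are no other fixed points, and $\FP(W,b)=\cC$.

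\smallskip
\noindent\textit{Step 5: stability.} For odd $a$, Lemma \ref{lyapunov} gives $\mathcal E(x)-\mathcal E(x^a)\ge|\xi|^2/2$ near $x^a$ in the orthant. Thus $x^a$ is asymptotically stable. Restricting to the face spanned by $\sigma_a$ shows that the eigenvalues of $-I+W_{\sigma_a}$ have negative real part.

These fixed points contribute $(k+1)/2$ to \eqref{parity}. Hence $\det(I-W_{\sigma_a})<0$ for every even $a$, and the linearization at $x^a$ has a positive eigenvalue. A trajectory converging to such a point eventually lies in a fixed proper affine subspace. The flow of \eqref{tln} on $\R^n$ consists of bi-Lipschitz maps, so the initial conditions of these trajectories form a set of measure zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
The size must be odd by \eqref{parity}. Conversely, if $k$ is odd, the least odd $q\ge\sqrt k$ satisfies $q\le3\sqrt k$. So \eqref{standing} holds and Theorem \ref{main} applies.
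\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
We insert $k-1$ new sets between the members of $\cC$. Let $q$ be the least odd integer with $q^2\ge2k-1$. Then $q+1\le3\sqrt k$. Merging the test sets in pairs therefore gives a set $H$ and $400q$ further disjoint sets, each a union of two test sets.

Any two members of $\cC$ differ in at least two positions of $H$, so their restrictions are not consecutive in the Gray order on $\{\pm1\}^H$. Choose the traces of the new sets on $H$ so that one lies strictly between each two successive members of $\cC$. Each of the other merged sets has at least $(k+1)^2-1\ge2k-1$ nonempty subsets. We can thus choose the new traces there so that it remains a test set. The new sets are arbitrary elsewhere.

Let $T_0$ consist of $H$ followed by one of the other merged sets. The enlarged code satisfies \eqref{standing}, and the members of $\cC$ occupy the odd positions in the Gray order on $T_0$. Theorem \ref{main} completes the proof.
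\end{proof}

\section{Codes that cannot be realized}

In this section we prove Theorem \ref{sharp} by counting cells in the parameter space. The same method is used in \cite{FGKS} to count orientations arising from linear complementarity problems. We use Warren's theorem \cite{War} in the form given in \cite{GJ}: if $m\ge\ell$, then $m$ real polynomials of degree at most $D$ in $\ell$ variables have at most $(8eDm/\ell)^\ell$ sign patterns in $\{+,0,-\}^m$.

\begin{proof}[Proof of Theorem \ref{sharp}]
Put $n=\lfloor\sqrt{k/2}\rfloor$, so that $2n^2\le k\le3n^2$ for large $k$. A competitive TLN on $[n]$ has $n^2$ parameters. If it is nondegenerate, whether $\sigma$ supports a fixed point is decided by the signs of $n$ Cramer determinants \cite[Theorem 2.12]{CGM}. Whether that point is stable is decided by the signs of at most $n$ Hurwitz determinants. Altogether these are at most $2n2^n$ polynomials of degree at most $n^2$. So at most $2^{(1+o(1))n^3}$ codes occur as the collection of all supports or as the collection of stable supports.

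Choose $k$ subsets of $[n]$ independently and uniformly. They form any given code with probability at most $(k/2^n)^k\le2^{-(2-o(1))n^3}$. Hence they form one of the codes above with probability tending to zero. By Hoeffding's inequality, with probability at least $1-k^2e^{-n/18}$ their distances from each other and from $\emptyset$ are all at least $n/3\ge\sqrt k/6$. Some choice therefore has both required properties.
\end{proof}

We do not know whether the logarithm in \eqref{distance} is needed. It enters only through Lemma \ref{partition}.

\end{document}
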